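# Optimal guarantees for independent rounding and minimum-similarity diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to select $k$ items from a fractional solution is to round every coordinate independently, repeat, and keep the best outcome of the right size. For quadratic minimization with non-negative coefficients and zero diagonal, Ordozgoiti, Mahadevan, Matakos and Gionis proved that this loses a factor of at most $1.73(1+\epsilon)$. We show that the same algorithm loses only $1+\epsilon$, for non-negative multilinear objectives of any degree. It needs $\mathcal O((\sqrt k/\epsilon+1/\epsilon^2)\log\delta^{-1})$ attempts to succeed with probability $1-\delta$, and this is tight in the worst case. For the expected value of a single feasible outcome in the quadratic case, we show that the best constant is exactly $4/3$.

We then consider choosing $k$ of $n$ items to minimize pairwise similarities plus a non-negative relevance loss, when the similarity matrix is non-negative and positive semidefinite with unit diagonal. The known guarantee $1.73(1+\epsilon)(OPT+k)$ improves to $OPT+k(1-k/n)$, which independent rounding attains within a factor $1+\epsilon$. Unless P = NP, the additive term cannot be reduced by any constant factor at any density $k/n$, and no polynomial-time algorithm achieves $C\cdot OPT+(1-\epsilon)k$ for any $C$.

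**Keywords** Diversification · Randomized rounding · Poisson-Binomial distribution · Hardness of approximation

## 1 Introduction

This paper studies how well one can choose a small set of items that are relevant and unlike each other. Search engines and recommender systems face this task whenever the most relevant items are near-duplicates. Following Ordozgoiti et al. (2022), we model it as minimizing $F(\mathbf x)=\mathbf x^T\mathbf W\mathbf x+\mathbf c^T\mathbf x$ over binary vectors with exactly $k$ ones. Here $\mathbf W$ holds the similarities of distinct items and $\mathbf c$ holds the relevance losses.

*Rounding under cardinality constraints* Given a fractional solution $\mathbf z$, independent rounding sets $x_i=1$ with probability $z_i$. The outcome may have the wrong size, so one repeats the experiment and keeps the best feasible outcome. All coin flips can be made in parallel. The difficulty is that conditioning on feasibility biases the coordinates.

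Ordozgoiti et al. proved that a feasible outcome has expected value at most $1.73F(\mathbf z)$, and deduced that the best of several has value at most $1.73(1+\epsilon)F(\mathbf z)$. Dependent schemes lose nothing (Srinivasan 2001; Ageev and Sviridenko 2004). We therefore ask: *is a constant-factor loss the price of independence?*

**Example 1** Let $k=1$ and $F(\mathbf x)=x_1$. Let $z_1=1/2$, and let $L$ further coordinates equal $1/(2L)$. A feasible outcome selects the first item with probability $(2L-1)/(3L-1)$. Its expected value thus tends to $2/3=\frac43F(\mathbf z)$ as $L$ grows. However, more than a third of the feasible outcomes have value zero.

We show that this example is the worst case for the expectation, and that the best outcome always escapes the bias. The key is to reweight the feasible outcomes, in the analysis only, so that the bias disappears. The weights have small second moment, so outcomes that are likely after reweighting cannot be too rare before it.

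*Applications* For positive semidefinite similarities, Ordozgoiti et al. obtained a solution of cost at most $1.73(1+\epsilon)(OPT+k)$ and asked whether their guarantees can be improved. We determine the best additive error achievable in polynomial time, up to a factor arbitrarily close to one.

**Contributions** All results assume non-negative coefficients.

- We reduce the factor for repeated independent rounding from $1.73(1+\epsilon)$ to $1+\epsilon$, without changing the algorithm, and extend it to multilinear objectives of any degree (Theorem 4). We determine the required number of attempts up to a constant (Theorem 5).
- We reduce the factor for the expectation of a quadratic objective from $1.73$ to $4/3$, which is sharp (Theorem 3).
- For diversification with positive semidefinite similarities we obtain $OPT+k(1-k/n)$ (Theorem 6) and prove matching NP-hardness results (Theorem 7).

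Section 2 reviews earlier work and Sect. 3 fixes the setting. Section 4 analyzes the rounding algorithm, Sect. 5 treats diversification, and Sect. 6 concludes.

## 2 Related work

*Randomized rounding* The closest work is that of Ordozgoiti et al. (2022), whose Theorems 4, 5 and 6 are strengthened by our Theorems 3, 4 and 6. We keep their algorithm, their convex relaxation, and their reduction of the conditional expectation to ratios of Poisson-Binomial densities. Lossless rounding by *dependent* methods is classical (Srinivasan 2001; Ageev and Sviridenko 2004). Combined with the relaxation of Ordozgoiti et al., it already gives $OPT+k$. The deterministic part of Theorem 6 is a short refinement of that observation, and its interest lies in the matching lower bound.

*Sampling with unequal probabilities* Independent rounding conditioned on the size is known in statistics as rejective sampling. Its inclusion probabilities have been studied asymptotically by Hájek (1964) and Boistard et al. (2012). Ruetz and Schnass (2022) give non-asymptotic bounds, with a factor 2 for single coordinates.

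The weight we use is due to Sampford (1967), whose design has exactly the prescribed marginals and is negatively dependent (Brändén and Jonasson 2012). Correa et al. (2024) suggest it as a replacement for pipage rounding. Our Lemmas 1 and 3 express known properties of this weight, and we include short proofs. What we add is the transfer of its guarantee to unweighted independent samples, at the optimal rate.

*Search result diversification* Most approximation results concern maximizing distances (Borodin et al. 2017; Abboud et al. 2022), and do not carry over to minimizing similarities. Lu and Sidiropoulos (2026) treat an objective like ours through a non-convex relaxation, with local convergence guarantees.

Our first hardness proof uses the partition systems of Feige (1998). Paccagnan and Gairing (2021) used such systems for congestion games, where each player picks one strategy, and obtained the threshold 2 for quadratic total cost. Theorem 7(a) is an analogue for a single cardinality constraint. Our second hardness proof encodes a two-prover game as a quadratic program over a polytope, an idea found in Bellare and Rogaway (1995).

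## 3 Problem statement

*Notation* Vectors and matrices are written in boldface. We write $\mathbb 1\{E\}$ for the indicator of an event, $t_+=\max\{t,0\}$, and $\mathbf x^A=\prod_{i\in A}x_i$. Logarithms are natural.

*Note* Theorems 1, 2 and 7 are proved in the appendix.

**Problem 1** The input is a non-negative $n\times n$ matrix $\mathbf W$ with zero diagonal, a non-negative vector $\mathbf c$, and an integer $1\le k\le n$. Minimize
$$F(\mathbf x)=\mathbf x^T\mathbf W\mathbf x+\mathbf c^T\mathbf x\qquad\text{over }\mathbf x\in\{0,1\}^n\text{ with }\mathbf 1^T\mathbf x=k.$$

More generally, a *non-negative multilinear objective* is a function $F(\mathbf x)=\sum_A a_A\mathbf x^A$ with all $a_A\ge0$. A *fractional solution* is a vector $\mathbf z\in[0,1]^n$ with $\mathbf 1^T\mathbf z=k$.

## 4 Rounding and analysis

Fix a fractional solution $\mathbf z$. An *attempt* draws independent Bernoulli variables $x_i$ with means $z_i$. It is *feasible* if $X=\mathbf 1^T\mathbf x$ equals $k$, an event of positive probability. The algorithm makes $m$ independent attempts and returns the feasible one of smallest value, if there is any.

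*Outline of the analysis*

- Section 4.1 introduces the weight on which both guarantees rest.
- Section 4.2 uses it to bound ratios of Poisson-Binomial densities.
- Section 4.3 uses it to remove the bias of feasible attempts.
- Section 4.4 derives the guarantees and shows that they are tight.

### 4.1 A weight for rounded solutions

Let $y_i$ be finitely many independent Bernoulli variables with means $p_i$. Their sum $Y$ is a *Poisson-Binomial* variable. Its density $P_j=\mathbb P[Y=j]$ is well known to be log-concave, that is, $P_j^2\ge P_{j-1}P_{j+1}$. Put $\mu=\mathbb E[Y]$ and define the *weight*
$$h=\sum_i(1-p_i)y_i .$$

**Lemma 1** *For every integer $j$, $\ \mathbb E[h\,\mathbb 1\{Y=j\}]=\mathbb E[(\mu-Y)\mathbb 1\{Y<j\}]$.*

**Proof** Let $Y_{-i}=Y-y_i$. Conditioning on $y_i$ gives
$$
\begin{aligned}
\mathbb E[(p_i-y_i)\mathbb 1\{Y<j\}]&=p_i(1-p_i)\big(\mathbb P[Y_{-i}<j]-\mathbb P[Y_{-i}<j-1]\big)\\
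&=p_i(1-p_i)\,\mathbb P[Y_{-i}=j-1]=\mathbb E[(1-p_i)y_i\mathbb 1\{Y=j\}].
\end{aligned}
$$
Sum over $i$. □

When $P_j>0$, write $H_j=\mathbb E[h\mid Y=j]\ge0$.

**Lemma 2** *If $P_j>0$, then*
$$(H_j+\mu-j)P_j=\mathbb E[h\,\mathbb 1\{Y=j+1\}]\le(H_j+1)P_{j+1}.$$

**Proof** The equality follows by subtracting Lemma 1 at $j$ from Lemma 1 at $j+1$. The inequality is trivial if $P_{j+1}=0$. Otherwise let $\gamma_i(j)=\mathbb P[y_i=1\mid Y=j]$. With $Q_j=\mathbb P[Y_{-i}=j]$, we have $\gamma_i(j)=p_iQ_{j-1}/P_j$ and $P_j=p_iQ_{j-1}+(1-p_i)Q_j$. Hence
$$\gamma_i(j+1)-\gamma_i(j)=\frac{p_i(1-p_i)(Q_j^2-Q_{j-1}Q_{j+1})}{P_jP_{j+1}}\ge0 .$$
These increments sum to 1, because $\sum_i\gamma_i(j)=j$. Therefore
$$H_{j+1}-H_j=\sum_i(1-p_i)\big(\gamma_i(j+1)-\gamma_i(j)\big)\le1.\qquad\square$$

### 4.2 Sharp bounds on ratios of Poisson-Binomial densities

Applying Lemma 2 twice relates three consecutive probabilities.

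**Theorem 1** *Let $Y$ be Poisson-Binomial with mean $\ell+\alpha$, where $\ell$ is an integer, $P_\ell>0$ and $0<\alpha\le2$. Put $r_1=P_{\ell+1}/P_\ell$ and $r_2=P_{\ell+2}/P_\ell$. Then*
$$r_1\ge\min\{\alpha,1\}\qquad\text{and}\qquad r_2\ge\frac{r_1}{\alpha+r_1}\big(\alpha+(\alpha-1)r_1\big).$$

For $\alpha\le1$, the first inequality is Theorem 2 of Ordozgoiti et al. (2022). The second says that $r_2$ can be small only if $r_1$ has room to spare. This trade-off yields the sharp constant.

**Theorem 2** *For every fractional solution $\mathbf z$ and every set $A$ of one or two coordinates,*
$$\mathbb E[\mathbf x^A\mid X=k]\le\tfrac43\,\mathbf z^A.$$

### 4.3 Analysis of reweighted solutions

From now on $h=\sum_i(1-z_i)x_i$ is the weight of an attempt. Define
$$\nu=\sum_iz_i(1-z_i)\le k,\qquad M=\mathbb E[h\,\mathbb 1\{X=k\}].$$
By Lemma 1, $M=\mathbb E[(k-X)_+]$. We first check that weighting by $h$ removes the loss.

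**Lemma 3** *Every non-negative multilinear objective satisfies $\mathbb E[F(\mathbf x)\,h\,\mathbb 1\{X=k\}]\le M\,F(\mathbf z)$.*

**Proof** It suffices to treat $F(\mathbf x)=\mathbf x^A$. Put $\ell=k-|A|$, $\alpha=\sum_{i\in A}(1-z_i)$ and $Y=\sum_{i\notin A}x_i$, so that $\mathbb E[Y]=\ell+\alpha$. When $\mathbf x^A=1$, the weight $h$ equals $\alpha$ plus the weight of the coordinates outside $A$. Applying Lemma 1 to those coordinates,
$$
\begin{aligned}
\mathbb E[\mathbf x^Ah\,\mathbb 1\{X=k\}]&=\mathbf z^A\big(\alpha\,\mathbb P[Y=\ell]+\mathbb E[(\ell+\alpha-Y)\mathbb 1\{Y<\ell\}]\big)\\
&=\mathbf z^A\,\mathbb E[(\ell+\alpha-Y)\mathbb 1\{Y\le\ell\}]\ \le\ \mathbf z^A\,\mathbb E[(\ell+\alpha-Y)_+].
\end{aligned}
$$
Since $\ell+\alpha-Y=\mathbb E[k-X\mid Y]$, Jensen's inequality bounds the last expectation by $M$. □

The next estimates prevent the weight from concentrating on rare outcomes.

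**Lemma 4** *The following hold:*

1. $M\ge\nu/(2\sqrt{1+3\nu})$;
2. $\mathbb E[h]=\nu$ *and* $\operatorname{Var}[h]\le\nu$;
3. $\mathbb E[h^2\,\mathbb 1\{X=k\}]\le\nu^2$.

**Proof** For the first claim we may assume $\nu>0$, and we use the standard fourth moment method. The variable $Z=X-k$ has mean zero, $\mathbb E[Z^2]=\nu$ and $\mathbb E[Z^4]\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E[Z^2]^3\le\mathbb E[|Z|]^2\,\mathbb E[Z^4]$, and $M=\mathbb E[|Z|]/2$.

The second claim follows from the definition of $h$, since $\operatorname{Var}[h]=\sum_iz_i(1-z_i)^3$.

For the third, let $h'=\sum_iz_i(1-x_i)\ge0$. Since $h-h'=X-k$, we have $h^2\,\mathbb 1\{X=k\}\le hh'$. As $x_i(1-x_i)=0$,
$$\mathbb E[hh']=\sum_{i\ne j}z_i(1-z_i)z_j(1-z_j)\le\nu^2.\qquad\square$$

### 4.4 Approximation guarantees

We begin with a single feasible attempt.

**Theorem 3** *For every instance of Problem 1 and every fractional solution $\mathbf z$,*
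$$\mathbb E[F(\mathbf x)\mid X=k]\le\tfrac43F(\mathbf z).$$
*For each $k\ge1$, no smaller constant is valid for all $n$.*

**Proof** Apply Theorem 2 to each monomial. For sharpness, append $k-1$ coordinates equal to 1 to Example 1. □

For $k\ge2$ the constant is sharp even when $\mathbf c=\mathbf 0$, as we may multiply $x_1$ by an appended coordinate. Our main result shows that the output of the algorithm does not inherit this constant.

**Theorem 4** *Let $F$ be a non-negative multilinear objective, $\mathbf z$ a fractional solution, $0<\epsilon\le1$ and $0<\delta<1$. If*
$$m\ge\max\left\{\frac{16\sqrt k}{\epsilon},\frac{256}{\epsilon^2}\right\}\log\frac1\delta,$$
*then with probability at least $1-\delta$ the algorithm returns a feasible $\mathbf x$ with*
$$F(\mathbf x)\le(1+\epsilon)F(\mathbf z).$$

**Proof** Let $G$ be the event that one attempt is feasible and satisfies the stated inequality, and let $q=\mathbb P[G]$. If $\nu=0$, then $\mathbf x=\mathbf z$ and $q=1$.

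Otherwise $h\,\mathbb 1\{X=k\}/M$ is the density of a probability measure on feasible attempts. By Lemma 3, $F$ has mean at most $F(\mathbf z)$ under this measure. Markov's inequality gives
$$\mathbb E[h\,\mathbb 1\{G\}]\ge\frac{\epsilon}{1+\epsilon}M\ge\frac{\epsilon M}2.\tag{1}$$
This also holds when $F(\mathbf z)=0$, since $F$ then vanishes almost surely.

*Case $\nu\le1$.* Lemma 4 gives $M\ge\nu/4$. By Cauchy–Schwarz and the third part of that lemma, $\mathbb E[h\,\mathbb 1\{G\}]\le\nu\sqrt q$. Thus (1) yields $q\ge\epsilon^2/64$.

*Case $\nu>1$.* Now $M\ge\sqrt\nu/4$, and
$$\mathbb E[h\,\mathbb 1\{G\}]=\nu q+\mathbb E[(h-\nu)\mathbb 1\{G\}]\le\nu q+\sqrt{\nu q}.$$
Thus (1) yields $\sqrt\nu\,q+\sqrt q\ge\epsilon/8$, and one of the two terms is at least $\epsilon/16$.

In all cases $q\ge\min\{\epsilon/(16\sqrt k),\,\epsilon^2/256\}$. The probability that all attempts fail is at most $e^{-qm}\le\delta$. □

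Ordozgoiti et al. use $\mathcal O(\sqrt k\log^2(\delta^{-1})/\epsilon)$ attempts for the factor $1.73(1+\epsilon)$. Theorem 4 reaches $1+\epsilon$ within that budget whenever $\epsilon\ge1/\sqrt k$. It reaches $1.7$ with only $\mathcal O(\sqrt k\log\delta^{-1})$ attempts.

No factor below 1 is possible, since $\mathbf z$ may be integral. Both terms in the number of attempts are also necessary.

**Theorem 5** *For all $k\ge1$, $0<\epsilon\le1/8$ and $0<\delta<1$, there are an instance of Problem 1 and a fractional solution for which the conclusion of Theorem 4 requires*
$$m\ge\max\left\{\frac{\sqrt k}{4\epsilon},\frac1{8\epsilon^2}\right\}\log\frac1\delta .$$

**Proof** Let $F(\mathbf x)=x_1$, $z_1=1-2\epsilon$ and $z_2=2\epsilon$. Since $(1+\epsilon)z_1<1$, a successful attempt must have $x_1=0$ and $X=k$. We complete $\mathbf z$ in one of two ways.

- With $k-1$ further coordinates equal to 1, the success probability is $q=4\epsilon^2$.
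- With $2k-2$ further coordinates equal to $1/2$, it is $q\le2\epsilon\binom{2k-2}{k-1}4^{1-k}\le2\epsilon/\sqrt k$.

In both cases $q\le1/4$, so all attempts fail with probability $(1-q)^m\ge e^{-2qm}$. Hence $m\ge\log(\delta^{-1})/(2q)$ is necessary. □

## 5 Application to search result diversification

We now turn to the diversification problem of Ordozgoiti et al. (2022).

**Problem 2 (MinSumSim)** We are given $n$ items, an integer $1\le k\le n$, relevance losses $\rho_i\ge0$, a parameter $\lambda\ge0$, and similarities $\sigma_{ij}\in[0,1]$. The matrix $(\sigma_{ij})$ is symmetric and positive semidefinite, with unit diagonal. Find a set $S$ of $k$ items minimizing
$$\operatorname{cost}(S)=\lambda\sum_{i\in S}\rho_i+\sum_{i\in S}\sum_{j\in S\setminus\{i\}}\sigma_{ij}.$$

This is Problem 1 with $\mathbf W=(\sigma_{ij})-\mathbf I$ and $c_i=\lambda\rho_i$. We assume rational data and write $OPT$ for the minimum cost.

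**Theorem 6** *Consider an instance of MinSumSim, and let $0<\epsilon\le1$ and $0<\delta\le1/2$. One convex quadratic program, followed by $\mathcal O((\sqrt k/\epsilon+1/\epsilon^2)\log\delta^{-1})$ independent attempts, yields with probability at least $1-\delta$ a solution with*
$$\operatorname{cost}(S)\le(1+\epsilon)\big(OPT+k(1-k/n)\big).$$
*A solution with $\operatorname{cost}(S)\le OPT+k(1-k/n)$ can be found in deterministic polynomial time.*

**Proof** The function $F(\mathbf z)+\|\mathbf z\|^2$ is convex, so a minimizer $\mathbf z$ among fractional solutions can be computed in polynomial time (Kozlov et al. 1979). Comparison with an optimal set gives $F(\mathbf z)+\|\mathbf z\|^2\le OPT+k$. Since $\|\mathbf z\|^2\ge k^2/n$,
$$F(\mathbf z)\le OPT+k(1-k/n).$$
Theorem 4 now gives the first claim.

For the second we use pipage rounding (Ageev and Sviridenko 2004). A non-integral fractional solution has two fractional coordinates $i,j$. Along the direction $\mathbf e_i-\mathbf e_j$, the function $F$ is concave, with quadratic coefficient $-2\sigma_{ij}$. We can therefore move one way or the other until one more coordinate is integral, ending at a point where $F$ is no larger. At most $n$ moves are needed. □

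The guarantee is optimal in two senses. A larger multiple of $OPT$ does not buy a smaller multiple of $k$, and the factor $1-k/n$ is correct at every density.

**Theorem 7** *Fix $0<\epsilon<1$. The following hold for MinSumSim, even with $\lambda=0$.*

*(a) It is NP-hard to distinguish $OPT=0$ from $OPT>(1-\epsilon)k$, even for the cosine similarity of 0-1 vectors. Hence, unless P = NP, no polynomial-time algorithm guarantees $C\cdot OPT+(1-\epsilon)k$, even if $C$ depends on the instance.*

*(b) For every fixed $0<\tau<1$, it is NP-hard to find a solution of cost at most $OPT+(1-\epsilon)k(1-k/n)$, even on instances with $|k/n-\tau|\le\epsilon$.*

The same reductions exclude randomized algorithms unless NP ⊆ BPP.

Theorems 6 and 7(a) also settle the variant that counts the similarity of each item with itself. Its objective, $\operatorname{cost}(S)+k$, can be approximated within a factor 2, and is NP-hard to approximate within $2-\epsilon$.

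## 6 Conclusions

For non-negative quadratic objectives, conditioning independent rounding on a cardinality constraint inflates the expectation by a worst-case factor of exactly $4/3$. Keeping the best attempt reduces the loss to $1+\epsilon$, and we have determined the number of attempts this takes. For MinSumSim, the additive error achievable in polynomial time is $k(1-k/n)$ to leading order, unless P = NP.

Two questions remain. We have not determined whether the constant $4/3$ persists for objectives of higher degree. It would also be interesting to know whether Theorem 7(b) holds for the cosine similarity of non-negative vectors, as Theorem 7(a) does.

## Appendix

**Proof of Theorem 1** Lemma 2 with $j=\ell$ gives
$$r_1\ge\frac{H_\ell+\alpha}{H_\ell+1}\ge\min\{\alpha,1\}.$$
In particular $P_{\ell+1}>0$. The equality in the same lemma reads $H_{\ell+1}r_1=H_\ell+\alpha$, so $H_{\ell+1}\ge\alpha/r_1$. Lemma 2 with $j=\ell+1$, together with $\alpha\le2$, now gives
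$$\frac{r_2}{r_1}\ge1-\frac{2-\alpha}{H_{\ell+1}+1}\ge1-\frac{(2-\alpha)r_1}{\alpha+r_1}=\frac{\alpha+(\alpha-1)r_1}{\alpha+r_1}.\qquad\square$$

**Proof of Theorem 2** If $A=\{i,j\}$, put $a=1-z_i$ and $b=1-z_j$. If $A=\{i\}$, put $a=1-z_i$ and $b=0$. Let $\alpha=a+b$ and $s=ab\le\alpha^2/4$. Let $\ell=k-|A|$ and $Y=\sum_{i'\notin A}x_{i'}$, which has mean $\ell+\alpha$. Then
$$\mathbb E[\mathbf x^A\mid X=k]=\mathbf z^A\,\frac{\mathbb P[Y=\ell]}{\mathbb P[X=k]}.$$
The fraction is 0 if $\mathbb P[Y=\ell]=0$, and it is 1 if $\alpha=0$. In the remaining cases let $R$ be its reciprocal. Conditioning on the number of zeros in $A$, and using the notation of Theorem 1,
$$R=(1-\alpha+s)+(\alpha-2s)r_1+sr_2 .$$
The three coefficients are probabilities, so they are non-negative. We must show that $R\ge3/4$.

*Case $\alpha\le1$.* Here $r_1\ge\alpha$, so $r_1/(\alpha+r_1)\in[1/2,1]$. Theorem 1 gives
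$$r_2\ge\frac{r_1}{\alpha+r_1}\big(\alpha^2-(1-\alpha)(r_1-\alpha)\big)\ge\frac{\alpha^2}2-(r_1-\alpha)\ge2s-(r_1-\alpha).$$
Substituting, and using $3s\le\alpha$,
$$
\begin{aligned}
R&\ge1-\alpha+s+(\alpha-2s)\alpha+2s^2+(\alpha-3s)(r_1-\alpha)\\
&\ge1-\alpha+\alpha^2+s(1-2\alpha)+2s^2\\
&=\tfrac34+\big(\alpha-\tfrac12-s\big)^2+s^2 .
\end{aligned}
$$

*Case $1<\alpha\le2$.* Here $r_1\ge1$. Both factors in the bound on $r_2$ are positive and increase with $r_1$, so $r_2\ge(2\alpha-1)/(\alpha+1)$. Hence
$$R\ge1-s\,\frac{2-\alpha}{\alpha+1}\ge1-\frac14\cdot\alpha(2-\alpha)\cdot\frac{\alpha}{\alpha+1}\ge\frac34.\qquad\square$$

### Label Cover

An instance of Label Cover consists of a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling of $U\cup V$ satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

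We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). *For every $\theta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\theta$.*

Below, $v$ is uniform in $V$, and $u,u'$ are independent uniform elements of its neighborhood $\Gamma(v)$. By biregularity, $uv$ is a uniform edge and $u$ is uniform in $U$.

**Lemma 5** *Suppose that the value is at most $\theta$, and let $(\mu_u)_{u\in U}$ be distributions on $\Sigma$. Given $v,u,u'$, draw $a\sim\mu_u$ and $a'\sim\mu_{u'}$ independently. Then, over all these choices, $\mathbb P[\pi_{uv}(a)=\pi_{u'v}(a')]\le\theta$.*

**Proof** Label each $u$ by a sample from $\mu_u$. Independently, label each $v$ by $\pi_{u'v}(a')$, for a random neighbor $u'$ and a fresh sample $a'\sim\mu_{u'}$. The stated probability is the expected fraction of satisfied edges. □

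### Proof of Theorem 7(a)

Put $\Lambda=3/\epsilon$ and $\theta=\Lambda^{-3}$, and take a Label Cover instance for this $\theta$. Let $d$ and $D$ be the degrees in $U$ and $V$.

*Construction* The items are the pairs $(u,a)\in U\times\Sigma$, and $k=|U|$. There is one coordinate for each pair $(v,g)$ with $v\in V$ and $g:\Sigma\to\Gamma(v)$. Item $(u,a)$ has a one at $(v,g)$ if $u\in\Gamma(v)$ and $g(\pi_{uv}(a))=u$, and a zero otherwise. Since $\Sigma$ is fixed, the construction has polynomial size. Every item has exactly $dD^{|\Sigma|-1}$ ones, so the cosine similarities are rational.

*Value 1* Select the $k$ items given by a satisfying labeling. If $v$ has label $b$, the only selected item with a one at $(v,g)$ is that of the vertex $g(b)$. The selected vectors are thus orthogonal, and $OPT=0$.

*Value at most $\theta$* Let $S$ be any set of $k$ items. Let $s_u$ count its items of the form $(u,a)$, so that $\mathbb E[s_u]=1$. For a given $v$, let $s_{u,b}$ count those with $\pi_{uv}(a)=b$. The sum of the selected vectors has the entry
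$$L(v,g)=\sum_{b\in\Sigma}s_{g(b),b}$$
at $(v,g)$. Taking $g$ uniform and using $|V|D=kd$,
$$\operatorname{cost}(S)+k=\frac{\sum_{v,g}L(v,g)^2}{dD^{|\Sigma|-1}}=k\,\mathbb E[L^2].$$
For fixed $v$, the summands of $L$ are independent. Writing its second moment as the squared mean plus the variance, and then averaging over $v$,
$$\mathbb E[L^2]=\mathbb E\Big[s_us_{u'}+\frac12\sum_b(s_{u,b}-s_{u',b})^2\Big].$$
Integers satisfy $(i-j)^2\ge i+j-2\min\{i,j\}$. With $O=\sum_b\min\{s_{u,b},s_{u',b}\}$, we obtain
$$\operatorname{cost}(S)/k\ge\mathbb E[s_us_{u'}-O].$$

Let $\mu_u$ be uniform on the labels selected at $u$, or arbitrary if there are none. If $\max\{s_u,s_{u'}\}>\Lambda$, then $O\le\min\{s_u,s_{u'}\}\le s_us_{u'}/\Lambda$. Otherwise
$$O\le\sum_bs_{u,b}s_{u',b}\le\Lambda^2\,\mathbb P[\pi_{uv}(a)=\pi_{u'v}(a')\mid v,u,u'].$$
By Lemma 5, $\mathbb E[O]\le\mathbb E[s_us_{u'}]/\Lambda+\Lambda^2\theta$. Finally, $\mathbb E[s_us_{u'}]=\mathbb E\big[\mathbb E[s_u\mid v]^2\big]\ge1$. Therefore
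$$\operatorname{cost}(S)/k\ge1-1/\Lambda-\Lambda^2\theta=1-2\epsilon/3>1-\epsilon.\qquad\square$$

### Proof of Theorem 7(b)

After moving $\tau$ by at most $\epsilon/2$, we may assume that it is rational. Let $0<\theta\le\epsilon/2$ be a small rational constant, to be fixed at the end, and take a Label Cover instance for this $\theta$.

*A linear system* Choose an integer $t\ge|U||\Sigma|/\theta$ of polynomial magnitude such that $\tau t$ is an integer. For $g:\Sigma\to\{1,\dots,t\}$, let $\chi_g(b)=\mathbb 1\{g(b)\le\tau t\}$. For uniform $g$, these are independent Bernoulli variables with mean $\tau$.

Introduce variables $f_{u,a}$ for $(u,a)\in U\times\Sigma$, and $f_{v,g}$ for all $v\in V$ and all such $g$. Let $N$ be the total number of variables. At most $\theta N$ are of the first kind. The integer $K=|U|+\tau|V|t^{|\Sigma|}$ therefore satisfies $|K/N-\tau|\le\theta$. Consider the linear forms
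$$\sum_af_{u,a}-\frac1K\sum_{j=1}^Nf_j\qquad(u\in U),\tag{2}$$
$$f_{v,g}-\sum_af_{u,a}\,\chi_g(\pi_{uv}(a))\qquad(uv\in E,\ \text{all }g).\tag{3}$$
Let $\mathbf A$ be their coefficient matrix and $p$ its number of rows. The entries of $\mathbf A$ lie in $[-1,1]$. So do those of the positive semidefinite matrix $\mathbf B=\mathbf A^T\mathbf A/p$.

*Construction* Put $r=\lceil Np/\theta^3\rceil$ and create $r$ items for each variable. Thus $n=Nr$, and we set $k=Kr$. For items $i,i'$ belonging to variables $j,j'$, define
$$\mathbf G_{ii'}=\Big(\mathbb 1\{i=i'\}-\frac{\mathbb 1\{j=j'\}}r\Big)+\theta\,\mathbf B_{jj'}+\Big(\theta+\frac1r\Big).$$
Each of the three terms defines a positive semidefinite matrix, the first being an orthogonal projection. All entries of $\mathbf G$ are non-negative, and its diagonal lies in $[1,1+2\theta]$.

Set $\sigma_{ii'}=\mathbf G_{ii'}/(1+2\theta)$ for $i\ne i'$, and $\sigma_{ii}=1$. This matrix is $\mathbf G/(1+2\theta)$ plus a non-negative diagonal matrix. It is therefore positive semidefinite, and its entries lie in $[0,1]$. We have built an instance of MinSumSim of polynomial size and of the required density.

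For a set $S$ of $k$ items, let $f_j$ be the fraction of the items of variable $j$ that lie in $S$. Then $\sum_jf_j=K$. Define
$$\Phi(\mathbf f)=\frac1N\sum_jf_j(1-f_j)+\frac{\theta r}{Np}\|\mathbf A\mathbf f\|^2,\qquad C_0=\Big(\theta+\frac1r\Big)k^2-k.$$
The indicator $\mathbf x$ of $S$ satisfies $\mathbf x^T\mathbf G\mathbf x=n\Phi(\mathbf f)+C_0+k$. Subtracting the diagonal terms gives
$$C_0+n\Phi(\mathbf f)-2\theta n\le(1+2\theta)\operatorname{cost}(S)\le C_0+n\Phi(\mathbf f).\tag{4}$$

*Value 1* Take a satisfying labeling. Let $f_{u,a}$ indicate that $a$ is the label of $u$, and let $f_{v,g}=\chi_g(b)$, where $b$ is the label of $v$. This binary vector has sum $K$ and satisfies $\mathbf A\mathbf f=\mathbf 0$. It describes a set of $k$ items with $\Phi(\mathbf f)=0$, so $(1+2\theta)OPT\le C_0$.

*Value at most $\theta$* We claim that every set of $k$ items has $\Phi(\mathbf f)\ge\tau(1-\tau)-6\theta$. If $\|\mathbf A\mathbf f\|>\theta$, then $\Phi(\mathbf f)\ge1$ by the choice of $r$. So assume that every form in (2) and (3) is at most $\theta$ in absolute value.

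By (2), normalizing $(f_{u,a})_a$ gives a distribution $\mu_u$ at $\ell_1$-distance at most $\theta$ from it. Put
$$\phi_u(v,g)=\sum_a\mu_u(a)\chi_g(\pi_{uv}(a))\in[0,1].$$
By (3), $|f_{v,g}-\phi_u(v,g)|\le2\theta$ for every $u\in\Gamma(v)$. Hence, for all $u,u'\in\Gamma(v)$,
$$f_{v,g}(1-f_{v,g})\ge\phi_u(v,g)\big(1-\phi_{u'}(v,g)\big)-4\theta .$$
For uniform $g$ we have $\mathbb E[\chi_g(b)(1-\chi_g(b'))]=\tau(1-\tau)\mathbb 1\{b\ne b'\}$. Averaging over $v,u,u',g$ and applying Lemma 5,
$$\mathbb E[f_{v,g}(1-f_{v,g})]\ge\tau(1-\tau)(1-\theta)-4\theta\ge\tau(1-\tau)-5\theta .$$
The variables $f_{v,g}$ form at least a $1-\theta$ fraction of all variables, and the other terms of $\Phi$ are non-negative. This proves the claim.

*The gap* By (4), the optimum is at most $C_0/(1+2\theta)$ in the first case. In the second it exceeds this known threshold by at least
$$n\,\frac{\tau(1-\tau)-8\theta}{1+2\theta}.$$
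On the other hand, $k(1-k/n)\le n(\tau(1-\tau)+\theta)$. For $\theta$ small enough in terms of $\tau$ and $\epsilon$, the gap exceeds $(1-\epsilon)k(1-k/n)$. An algorithm with the stated guarantee would then distinguish the two cases. □
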